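# Decoupling Inequalities for the Variances and Moments of Dependent Products in Polycyclic and Hyperbolic Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of a sum of dependent random variables is at most twice the variance of its tangent-decoupled version. We ask whether commutativity is needed. For which finitely generated groups, equipped with a word metric, is there a constant $C$ such that
$$\operatorname{Var}(d_1\cdots d_n)\le C\operatorname{Var}(e_1\cdots e_n)$$
for all $n$ and all adapted sequences $\{d_i\}$ with decoupled version $\{e_i\}$? We answer this for two classes. A virtually polycyclic group satisfies the inequality exactly when each of its isometric actions on a finite-dimensional Euclidean space has a fixed point or an invariant direction vector. A hyperbolic group satisfies it exactly when no element of infinite order is conjugate to its inverse. In both classes, either all moments of positive order decouple, or the best variance constant for $n$ factors is at least $cn/\log n$. For the orbit of a point under $n$ random Euclidean isometries, the best constant is exactly $n$.

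## 1 Introduction

### 1.1 Background and the question for groups

Tangent decoupling replaces each term $d_i$ of an adapted sequence by a fresh draw $e_i$ from its conditional law. The new terms are conditionally independent, so their sum is easier to study. Hitczenko (1988 [12], 1994 [13]) proved that moments of the decoupled sum bound those of the original sum; see also Kwapień and Woyczyński (1992 [15]). Recently, de la Peña, Yao, Alemayehu and de la Peña (2025 [8]) obtained the sharp inequality
$$\operatorname{Var}\Big(\sum_{i=1}^n d_i\Big)\le 2\operatorname{Var}\Big(\sum_{i=1}^n e_i\Big).\tag{1.1}$$
For vector-valued sums, the validity of such bounds depends on the geometry of the Banach space, as shown by Garling (1990 [9]) and Cox and Veraar (2011 [6]).

The proof of (1.1) rearranges the sum into a martingale and a compensator, and so relies on commutativity. The statement needs only a group law and a distance. We therefore ask which noncommutative groups satisfy it with some constant. We know of no earlier work on tangent decoupling for word metrics of noncommutative groups.

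The answer is not determined by large-scale geometry. The inequality holds in $\mathbb Z$ but fails in the infinite dihedral group $D_\infty$, which contains $\mathbb Z$ with index two. It holds in finitely generated nilpotent groups and in torsion-free hyperbolic groups, including free groups. Our main results are the following classifications.

* A virtually polycyclic group satisfies the inequality if and only if it has the fixed point property (F) of Definition 1.3 (Theorem 4.1). This is the finite-dimensional part of property $H_T$ of Shalom (2004 [20]).
* A hyperbolic group satisfies it if and only if no element of infinite order is conjugate to its inverse (Theorem 5.1).

Section 2 gives the sharp bound for Euclidean isometries and constructs the counterexamples. Section 3 reduces moment inequalities to an estimate at one scale. Sections 4 and 5 prove the two classifications.

### 1.2 Definitions and notation

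Let $\Gamma$ be a finitely generated group with word length $|g|$ and metric $\operatorname{dist}(x,y)=|x^{-1}y|$. The variance of a random element $X$ is
$$\operatorname{Var}(X)=\inf_{g\in\Gamma}\mathbb E|g^{-1}X|^2 .$$
If $\tilde X$ is an independent copy of $X$, then
$$\operatorname{Var}(X)\le \mathbb E\operatorname{dist}(X,\tilde X)^2\le4\operatorname{Var}(X).\tag{1.2}$$

**Definition 1.1.** Let $d_1,\dots,d_n$ be adapted to $\{\mathcal F_i\}$, and put $\mu_i=\mathcal L(d_i\mid\mathcal F_{i-1})$. An adapted sequence $\{e_i\}$ is a **decoupled version** of $\{d_i\}$ if, for some $\sigma$-algebra $\mathcal G$, its terms are conditionally independent given $\mathcal G$ and $\mathcal L(e_i\mid\mathcal G)=\mathcal L(e_i\mid\mathcal F_{i-1})=\mu_i$.

The law of $\{e_i\}$ is the average of $\mu_1\otimes\dots\otimes\mu_n$. We may therefore use the standard construction [15]: fix the original outcome $\omega$ and sample $\{e_i\}$ from this product measure. We write $\mathbb P'$ and $\mathbb E'$ for this second sampling. If $\zeta_i=f_i(\omega,d_i)$ with $f_i$ predictable, then $\zeta_i'=f_i(\omega,e_i)$ is a decoupled version of $\{\zeta_i\}$. Put
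$$S_k=d_1\cdots d_k,\qquad S_k'=e_1\cdots e_k,\qquad S_0=S_0'=1.$$
The $\mathbb P'$-law of $(e_1,\dots,e_k)$ is $\mathcal F_{k-1}$-measurable.

**Definition 1.2.** The group $\Gamma$ **decouples** if for each $p>0$ there is $C_p$ such that, for all $n$ and all adapted sequences,
$$\mathbb E|S_n|^p\le C_p\,\mathbb E|S_n'|^p,\qquad \mathbb E\max_{k\le n}|S_k|^p\le C_p\,\mathbb E\max_{k\le n}|S_k'|^p .$$

Taking $p=2$ and replacing $d_1$ by $g^{-1}d_1$ gives the **variance inequality**
$$\operatorname{Var}(S_n)\le C\operatorname{Var}(S_n').\tag{1.3}$$
Neither property depends on the generating set.

**Definition 1.3.** The group $\Gamma$ has **property (F)** if every action by affine isometries on a finite-dimensional Euclidean space, whose linear part has no nonzero invariant vector, has a fixed point.

Constants $c,C>0$ may change from line to line. They depend on the group and on fixed auxiliary objects, but never on $n$ or on the sequence.

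## 2 Sharp bound and counterexamples via Euclidean isometries

Inequality (1.1) concerns random translations. We first allow arbitrary isometries.

**Theorem 2.1 (Decoupling inequality for isometries).** *Let $d_1,\dots,d_n$ be adapted random affine isometries of $\mathbb R^D$ with $\mathbb E\|d_k(0)\|^2<\infty$. Fix $x\in\mathbb R^D$, and put $X=d_n\circ\dots\circ d_1(x)$ and $X'=e_n\circ\dots\circ e_1(x)$. Then, for every $z\in\mathbb R^D$,*
$$\mathbb E\|X-z\|^2\le n\,\mathbb E\|X'-z\|^2 .$$
*In particular, $\mathbb E\|X-\mathbb EX\|^2\le n\,\mathbb E\|X'-\mathbb EX'\|^2$.*

*Proof.* Let $X_k'=e_k\circ\dots\circ e_1(x)$. Put $m_k=\mathbb E'X_k'$ for $k<n$, and $m_n=z$. These points are predictable. Set $\xi_k=d_k(m_{k-1})-m_k$. The triangle inequality gives $\|X-z\|\le\sum_k\|\xi_k\|$.

If $U_k'$ is the linear part of $e_k$, then
$$X_k'-m_k=U_k'(X_{k-1}'-m_{k-1})+\xi_k'.$$
Under $\mathbb P'$, the vector $X'_{k-1}-m_{k-1}$ is centered and independent of $e_k$. The cross terms therefore vanish, and $\mathbb E\|X'-z\|^2=\sum_k\mathbb E\|\xi_k\|^2$. Apply Cauchy–Schwarz. For the variances, take $z=\mathbb EX'$. ∎

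**Remark 2.2 (Sharpness).** Let $n\ge2$, let $r_k$ be independent fair signs, and put $s_k=r_1\cdots r_k$. On $\mathbb R$, take $x=0$ and
$$d_k(y)=r_ky+s_k\quad(k<n),\qquad d_n(y)=y+s_{n-1}.$$
Then $X=ns_{n-1}$ has variance $n^2$. Also $\mathbb EX'=0$, and for $z=0$ we have $|\xi_k|=1$ for every $k$. Thus $X'$ has variance $n$, and the constant $n$ is optimal. For $n=2$ this reduces to the extremal example of [8].

The next construction works in any group without (F). Its decoupled version is an ordinary random walk.

**Proposition 2.3.** *Suppose $\Gamma$ does not have property (F). There are a symmetric, finitely supported probability $\mu$ and an adapted sequence $\{d_i\}$ whose decoupled version is i.i.d. with law $\mu$, while $\operatorname{Var}(S_{2n})\ge cn^2$ for all $n$.*

*Proof.* Take an action violating (F), with linear part $\pi$. Let $\mu_0$ be uniform on a finite symmetric generating set containing $1$. By strict convexity, $1$ is not an eigenvalue of $\int\pi\,d\mu_0$. The $\mu_0$-average of the affine maps thus has a fixed point, which we take as the origin. The action becomes $v\mapsto\pi(g)v+b(g)$, where
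$$b(gh)=b(g)+\pi(g)b(h),\qquad \int b\,d\mu_0=0.$$
The span of $b(\Gamma)$ is nonzero and invariant, and we restrict the action to it. Choose a convolution power $\mu$ of $\mu_0$ such that $b(\operatorname{supp}\mu)$ spans this space. We still have $\int b\,d\mu=0$.

Put $\bar\pi=\int\pi\,d\mu$. For a unit vector $w$, define
$$h_w(x,y)=\langle(\pi(x)-\bar\pi)b(y),w\rangle .$$
This function has $\mu$-mean zero in each variable. If it vanished on $(\operatorname{supp}\mu)^2$, then $\pi(x)^*w$ would be constant on $\operatorname{supp}\mu$, and $w$ would be invariant. By compactness, $\iint h_w^2\,d\mu\,d\mu\ge c$ uniformly in $w$. For a fixed small $\varepsilon>0$, each measure $(1+\varepsilon h_w)\,\mu\otimes\mu$ is a coupling of $\mu$ with itself.

Let $v$ be a symmetric, $\mathcal F_0$-measurable random unit vector. Given $\mathcal F_{2i-2}$, draw $(d_{2i-1},d_{2i})$ from this coupling with $w=\pi(S_{2i-2})^*v$. Reveal both elements at time $2i-1$. Then $\mu_{2i-1}=\mu$ and $\mu_{2i}=\delta_{d_{2i}}$, and $d_2,d_4,\dots$ are i.i.d. with law $\mu$. Hence $\{e_i\}$ is i.i.d. with law $\mu$.

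Over each pair of steps, the conditional mean increment of $\langle b(S_{2i}),v\rangle$ is $\varepsilon\iint h_w^2\,d\mu\,d\mu\ge c$. Since $\mathbb Ev=0$, every $g\in\Gamma$ satisfies
$$cn\le\mathbb E\langle b(S_{2n})-b(g),v\rangle\le\mathbb E\|b(g^{-1}S_{2n})\|\le C\,\mathbb E|g^{-1}S_{2n}|.$$
The variance bound follows. ∎

## 3 Reduction to a single scale

Call an adapted sequence **tame at scale $R$** if, almost surely,
$$\max_k|d_k|\le2R\qquad\text{and}\qquad \mathbb P'\big(\max_k|S_k'|>R\big)\le\tfrac14 .$$
Such a sequence satisfies
$$\mathbb P'\big(\max_k|S_k'|>4mR\big)\le4^{-m},\qquad m=1,2,\dots.\tag{3.1}$$
Indeed, for each $j$ we have $\mathbb P'(\max_{k>j}\operatorname{dist}(S_j',S_k')>2R)\le1/4$. Restart whenever this distance first exceeds $2R$. It is then at most $4R$, and independence gives (3.1).

The following criterion uses the good-$\lambda$ method of Burkholder [4], as applied to decoupling in [6, 12].

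**Lemma 3.1.** *Suppose that for every $\eta>0$ there is $\kappa$ such that, for all $R\ge1$, every sequence tame at scale $R$ satisfies $\mathbb P(\max_k|S_k|>\kappa R)\le\eta$. Then $\Gamma$ decouples.*

*Proof.* Fix $p>0$, put $\eta=3^{-p}/6$, and take the corresponding $\kappa$. Write $S^*=\max_k|S_k|$ and $S'^*=\max_k|S_k'|$.

*Step 1: truncation.* We claim that for every $R>0$,
$$\mathbb P'(S'^*>R)\le\eta\ \text{ a.s.}\quad\Longrightarrow\quad\mathbb P(S^*>\kappa R)\le3\eta.\tag{3.2}$$
By independence under $\mathbb P'$, the hypothesis gives
$$\sum_k\mu_k\{|g|>2R\}\le-\log(1-\eta)\le2\eta.$$
For $R\ge1$, replace each step longer than $2R$ by $1$. This changes the original sequence with probability at most $2\eta$ and produces a tame sequence. For $R<1$, the same argument gives $\sum_k\mu_k\{g\ne1\}\le2\eta$. This proves (3.2).

*Step 2: the maximal inequality.* Let $r_k$ be the least integer $r\ge0$ with $\mathbb P'(\max_{j\le k}|S_j'|>r)\le\eta$. The sequence $r_k$ is predictable and nondecreasing, and $\eta r_n^p\le\mathbb E'(S'^*)^p$. Put
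$$W=\max\big(2\kappa r_n,\ \max_k|d_k|\big).$$
Tangent sequences satisfy $\mathbb P(\max|d_k|>t)\le2\mathbb P(\max|e_k|>t)$ by [15, Theorem 5.2.1]. Since $\max|e_k|\le2S'^*$, we get $\mathbb EW^p\le C_p\mathbb E(S'^*)^p$.

For $\lambda>0$, let $\sigma$ be the first time that $|S_k|>\lambda$. Keep $d_k$ when $k>\sigma$ and $2\kappa r_k\le\lambda$, and replace it by $1$ otherwise. The retained indices form a predictable interval. Conditionally on each event $\{\sigma=j\}$, the steps after time $j$ satisfy the hypothesis of (3.2) with $R=\lambda/\kappa$.

On $\{S^*>3\lambda,\ W\le\lambda\}$ we have $|S_\sigma|\le2\lambda$, so some partial product of the new sequence has length greater than $\lambda$. Therefore
$$\mathbb P(S^*>3\lambda,\ W\le\lambda)\le\tfrac12\,3^{-p}\,\mathbb P(S^*>\lambda).$$
We may assume $\mathbb EW^p<\infty$, and then $\mathbb E(S^*)^p<\infty$ because $S^*\le nW$. Integration gives $\mathbb E(S^*)^p\le2\cdot3^p\,\mathbb EW^p$.

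*Step 3: removing the maximum.* We may assume that $M=\mathbb E'|S_n'|^p$ is finite almost surely. For $0<k<n$, choose predictably an element $c_k$ minimizing $\mathbb E'|S_k'c^{-1}|^p$. Conditioning on $e_{k+1}\cdots e_n$ shows that the minimum is at most $M$. Put $c_0=c_n=1$ and $\tilde d_k=c_{k-1}d_kc_k^{-1}$. The full products are unchanged, and $\mathbb E'|\tilde S_k'|^p\le M$ for every $k$.

With $a=2(4M)^{1/p}$, we have $\mathbb P'(\operatorname{dist}(\tilde S_k',S_n')>a)\le1/2$. Splitting according to the first passage above $t+a$ gives Ottaviani's inequality
$$\mathbb P'\big(\max_k|\tilde S_k'|>t+a\big)\le2\,\mathbb P'(|S_n'|>t).$$
Thus $\mathbb E'\max_k|\tilde S_k'|^p\le C_pM$. Apply Step 2 to $\{\tilde d_k\}$. ∎

## 4 Upper bound for polycyclic groups via nilpotent quotients

**Theorem 4.1 (Virtually polycyclic groups).** *For a virtually polycyclic group $\Gamma$, the following are equivalent:*

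1. *$\Gamma$ satisfies the variance inequality (1.3);*
2. *$\Gamma$ decouples;*
3. *$\Gamma$ has property (F).*

*If they fail, the best constant in (1.3) for $n\ge2$ factors is at least $cn/\log n$.*

The upper bound comes from a more general statement. On a compactly generated locally compact group $Q$, we use the word length $|\cdot|_Q$ of a compact symmetric generating neighborhood. Say that a homomorphism $\phi:\Gamma\to Q$ **controls** $\Gamma$ if, for all $T\ge1$ and all $g_0=1,g_1,\dots,g_m\in\Gamma$,
$$\max_i\operatorname{dist}(g_{i-1},g_i)\le T,\quad\max_i|\phi(g_i)|_Q\le T\quad\Longrightarrow\quad|g_m|\le C(T+\log m).\tag{4.1}$$

**Theorem 4.2.** *A finitely generated group that is controlled by a homomorphism into a simply connected nilpotent Lie group decouples.*

We need two lemmas. The first uses a matrix version of the martingale behind de la Peña's exponential inequality [7].

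**Lemma 4.3.** *Let $\phi:\Gamma\to N$ be a homomorphism into a simply connected nilpotent Lie group. For each $\eta>0$ there is $\kappa$ such that every sequence tame at a scale $R\ge1$ satisfies $\mathbb P(\max_k|\phi(S_k)|_N>\kappa R)\le\eta$.*

*Proof.* Let $\mathfrak n=\mathfrak n_1\supset\dots\supset\mathfrak n_{s+1}=0$ be the lower central series of the Lie algebra, and write $\mathfrak n_j=\mathfrak v_j\oplus\mathfrak n_{j+1}$. By Guivarc'h [10], if $X=\sum_jX_j$ with $X_j\in\mathfrak v_j$, then
$$|\exp X|_N\le C\big(1+\max_j\|X_j\|^{1/j}\big).\tag{4.2}$$

We rescale Birkhoff's representation. Let $J$ be the augmentation ideal of the enveloping algebra $U(\mathfrak n)$, and let $N$ act on $U(\mathfrak n)/J^{s+1}$ by left multiplication. The Poincaré–Birkhoff–Witt theorem gives $\mathfrak n\cap J^j=\mathfrak n_j$. We can therefore split the filtration by powers of $J$ as $V_0\oplus\dots\oplus V_s$, with $V_0=\mathbb R1$ and $\mathfrak v_j\subset V_j$.

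The representation is block unitriangular. Hence, for $j\ge1$, the block of $g$ from $V_i$ to $V_{i+j}$ has norm at most $C|g|_N^j$. For $T\ge1$, conjugate by the block diagonal matrix that multiplies this block by $T^{-j}$, and call the result $\pi_T$. With $\|\cdot\|$ denoting the Hilbert–Schmidt norm,
$$\|\pi_T(g)-I\|\le C\sum_{j=1}^s\Big(\frac{|g|_N}{T}\Big)^j,\qquad \|\pi_T(g)\|_{\rm op}\le3\ \Longrightarrow\ |g|_N\le CT.\tag{4.3}$$
For the implication, note that $\log\pi_T(\exp X)$ is a fixed polynomial in $\pi_T(\exp X)$ and sends $1$ to $\sum_jT^{-j}X_j$. Then use (4.2).

Fix $\varepsilon\le1/2$. Put $A_k=\pi_T(\phi(d_k))$ and $B_k=A_1\cdots A_k$. By (3.1) and (4.3), we can take $T=CR/\varepsilon$ so that $\mathbb E'\|B_k'-I\|^2\le\varepsilon^2$ for all $k$. The predictable matrices $Z_k=\mathbb E'B_k'$ then satisfy $\|Z_k-I\|\le1/2$. Define
$$M_k=B_kZ_k^{-1}=M_{k-1}(I+\xi_k),\qquad \xi_k=Z_{k-1}A_kZ_k^{-1}-I.$$
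Here $\mathbb E(\xi_k\mid\mathcal F_{k-1})=0$. Under $\mathbb P'$, the matrix $M_{k-1}'$ has mean $I$ and is independent of $\xi_k'$. Jensen's inequality and orthogonality give
$$\sum_k\mathbb E(\|\xi_k\|^2\mid\mathcal F_{k-1})\le\sum_k\mathbb E'\|M_{k-1}'\xi_k'\|^2=\mathbb E'\|M_n'-I\|^2\le4\varepsilon^2.$$
Let $\tau$ be the first time that $\|M_k\|_{\rm op}>2$. Then
$$\mathbb P(\tau\le n)\le\mathbb E\|M_{\tau\wedge n}-I\|^2\le16\varepsilon^2.$$
Outside this event, $\|B_k\|_{\rm op}\le3$ for every $k$. Choose $16\varepsilon^2\le\eta$ and apply (4.3). ∎

The second lemma holds in every finitely generated group. It bounds the number of substantial moves of the original product, independently of $n$.

**Lemma 4.4.** *Let the sequence be tame at scale $R$, and let $b$ be the cardinality of $B=\{g:|g|\le R\}$. There are stopping times $0=t_0<t_1<\cdots$ such that the expected number of $t_i$ in $[1,n]$ is at most $Cb^4$, and*
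$$\operatorname{dist}(S_{t_i},S_k)\le2R\qquad\text{whenever }t_i\le k<t_{i+1},\ k\le n.$$

*Proof.* Let $\nu_k$ be the $\mathbb P'$-law of $S_k'$. Put $u_k=\|\nu_k\|_2^2$ and $(\nu g)(x)=\nu(xg^{-1})$. For $j<k$, the function $\nu_k$ is the $\mathbb P'$-mean of $\nu_je_{j+1}\cdots e_k$, so
$$u_j-u_k=\mathbb E'\|\nu_je_{j+1}\cdots e_k-\nu_k\|_2^2.\tag{4.4}$$
Set $\theta=1/(4b)$ and $\gamma=\theta^2/40$. Let $t_{i+1}$ be the first $k>t_i$ at which
$$u_{t_i}-u_k>\gamma^2\qquad\text{or}\qquad\|\nu_{k-1}d_k-\nu_k\|_2>\gamma,$$
with $t_{i+1}=\infty$ if there is none. Since $u_k$ decreases from $1$, the first alternative occurs at most $\gamma^{-2}$ times. By (4.4) with $j=k-1$, the second occurs at most $\gamma^{-2}$ times in expectation.

Fix $j=t_i\le k<t_{i+1}$ and $x\in B$. Consider the numbers $y_l=\nu_l(xS_j^{-1}S_l)$ for $j\le l\le k$. Consecutive numbers differ by at most $\gamma$. By (4.4), some translate of $\nu_j$ is within $\gamma$ of $\nu_l$, so each $y_l$ is within $\gamma$ of a value of $\nu_j$.

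Suppose $y_k<y_j-\theta$. Then every point of $[y_j-\theta/2,y_j]$ is within $2\gamma$ of a value of $\nu_j$ exceeding $\theta/4$. There are at most $4/\theta$ such values. This forces $\theta/2\le16\gamma/\theta=2\theta/5$, a contradiction.

Thus $y_k\ge y_j-\theta$. Summing over $x\in B$ gives
$$\nu_k(BS_j^{-1}S_k)\ge\nu_j(B)-b\theta\ge\tfrac12.$$
Since $\nu_k(B)\ge3/4$, the sets $B$ and $BS_j^{-1}S_k$ intersect. Hence $|S_j^{-1}S_k|\le2R$. ∎

*Proof of Theorem 4.2.* Take a sequence tame at a scale $R\ge1$, and note that $b\le e^{CR}$. By the two lemmas and Markov's inequality, the following hold with probability at least $1-2\eta$:

* $|\phi(S_k)|_N\le\kappa R$ for all $k$;
* at most $e^{CR}/\eta$ of the times $t_i$ lie in $[1,n]$.

For $t_i\le k<t_{i+1}$, the chain $S_{t_0},\dots,S_{t_i},S_k$ has steps of length at most $4R$. By (4.1), $\max_k|S_k|\le C_\eta R$ on this event. Apply Lemma 3.1. ∎

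*Proof of Theorem 4.1.* We use two structure theorems.

* (Wilking [21].) The group $\Gamma$ maps with finite kernel onto a discrete cocompact subgroup of $G=G_0\rtimes K$. Here $K$ is compact, and $G_0$ is a connected, simply connected Lie group whose adjoint representation is triangularizable over $\mathbb R$.
* (Guivarc'h [11], Osin [19].) The stable term $E$ of the lower central series of such a group $G_0$ is strictly exponentially distorted. As $G_0$ is cocompact in $G$, this means
$$c\log(1+|x|_E)\le|x|_G\le C\log(1+|x|_E),\qquad x\in E.\tag{4.5}$$

By shrinking $K$, we may assume that $\Gamma$ has dense image in $K$. The group $N=G_0/E$ is simply connected and nilpotent, and $Q=G/E=N\rtimes K$.

*The map $\phi:\Gamma\to Q$ controls $\Gamma$.* Take a chain as in (4.1), and regard its elements in $G$. Choose $h_i\in g_iE$ with $|h_i|_G\le T$ and $h_0=1$. The elements $x_i=g_ih_i^{-1}$ lie in $E$, and $|x_{i-1}^{-1}x_i|_G\le CT$. By (4.5), $|x_m|_E\le me^{CT}$, and so $|g_m|_G\le C(T+\log m)$. Since $\Gamma\to G$ is a quasi-isometry, (4.1) follows.

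*Statement 3 implies statement 2.* Give $V=N/[N,N]$ a $K$-invariant inner product, and let $V^K$ be the subspace of fixed vectors. The group $\Gamma$ acts cocompactly by affine isometries on $V/V^K$, and the linear part has no nonzero invariant vector. Property (F) gives a fixed point, which forces $V/V^K=0$.

Thus $K$ fixes pointwise an invariant complement of $[\mathfrak n,\mathfrak n]$ in $\mathfrak n$. This complement generates $\mathfrak n$, so $Q=N\times K$. As $K$ is compact, the induced homomorphism $\Gamma\to N$ also controls $\Gamma$. Apply Theorem 4.2.

*Statement 2 implies statement 1.* This was noted in Section 1.2.

*Statement 1 implies statement 3.* Suppose (F) fails, and take the sequence of Proposition 2.3. The operator $Pf(x)=\int f(x\phi(g))\,d\mu(g)$ is a self-adjoint contraction on $L^2(Q)$ that moves supports a bounded distance. Carne's formula [5] reads $P^k=\mathbb E\,T_{|Y_k|}(P)$, where $T_j$ are the Chebyshev polynomials and $Y_k$ is simple random walk on $\mathbb Z$. For sets $U,A\subset Q$ at distance at least $t$, it gives
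$$\langle\mathbf 1_U,P^k\mathbf 1_A\rangle\le2e^{-ct^2/k}\big(\operatorname{vol}U\cdot\operatorname{vol}A\big)^{1/2}.$$
Take for $U$ the generating neighborhood and for $A$ an annulus of outer radius $Ck$. Since $Q$ has polynomial growth,
$$\mathbb P(|\phi(S_k')|_Q\ge t)\le Ck^Ce^{-ct^2/k}.$$
A union bound gives $\mathbb E\max_{k\le n}|\phi(S_k')|_Q^2\le Cn\log n$. By (4.1), $\mathbb E|S_n'|^2\le Cn\log n$. On the other hand, $\operatorname{Var}(S_n)\ge cn^2$ for even $n$. For odd $n$, append an identity factor. This disproves (1.3) and gives the stated lower bound. ∎

**Corollary 4.5.**

1. *A finitely generated virtually nilpotent group decouples if and only if it has a finite normal subgroup with nilpotent quotient.*
2. *For $A\in GL_D(\mathbb Z)$, the group $\mathbb Z^D\rtimes_A\mathbb Z$ decouples if and only if $A$ has no eigenvalue of modulus one other than $1$.*
3. *The lamplighter groups $F\wr\mathbb Z$ with $F$ finite, and the Baumslag–Solitar groups $BS(1,r)$ with $r\ge2$, decouple.*

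*Proof.* (1) A group with such a normal subgroup maps with finite kernel onto a cocompact lattice in a simply connected nilpotent Lie group, by Malcev's theorem. This map controls it. Conversely, suppose a virtually nilpotent $\Gamma$ decouples. In the preceding proof $E$ is trivial, since otherwise (4.5) forces exponential growth. Thus $G=N\times K$, and $\Gamma\to N$ has finite kernel.

(2) Suppose $\lambda\ne1$ is an eigenvalue of modulus one. Choose a nonzero homomorphism $f:\mathbb Z^D\to\mathbb C$ with $f(Av)=\lambda f(v)$. The action $(v,j)\cdot z=\lambda^jz+f(v)$ violates (F).

If there is no such eigenvalue, split $\mathbb R^D=V_1\oplus E$, where $A$ is unipotent on $V_1$ and hyperbolic on $E$. Then (4.5) holds in $G=\mathbb R^D\rtimes\mathbb Z$, and $G/E$ is cocompact in the nilpotent group $V_1\rtimes\mathbb R$. The proof of control above applies.

(3) Let $\phi$ be the projection onto $\mathbb Z\subset\mathbb R$, and take a chain as in (4.1) with $T$ an integer. In the lamplighter group, all lamps of $g_m$ lie in $[-2T,2T]$, so $|g_m|\le CT$. In $BS(1,r)$, the translation part of $g_m$ lies in $r^{-2T}\mathbb Z$ and has absolute value at most $mTr^{2T}$. Its base-$r$ expansion gives (4.1). ∎

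## 5 Upper bound for hyperbolic groups via barycenters

**Theorem 5.1 (Hyperbolic groups).** *For a word-hyperbolic group $\Gamma$, the following are equivalent:*

1. *$\Gamma$ satisfies the variance inequality (1.3);*
2. *$\Gamma$ decouples;*
3. *no element of infinite order is conjugate to its inverse.*

*If they fail, the best constant in (1.3) for $n\ge2$ factors is at least $cn/\log n$.*

Free groups of rank at least two decouple by this theorem, although they do not have property (F). The proof divides time into periods during which the sequence, after recentering, lies in a virtually cyclic subgroup.

Write $\ell(g)=\lim_k|g^k|/k$, so that $\ell(g)\le\operatorname{dist}(gx,x)$ for all $x$. Besides elementary hyperbolic geometry, we use the following results.

* **(H1)** (See [3].) Finite subgroups have bounded order, and $\ell(g)\ge c$ for every $g$ of infinite order. The normalizer of an infinite cyclic subgroup is virtually cyclic.
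* **(H2)** (Koubi [14], Arzhantseva and Lysenok [1].) If a finite symmetric set generates a subgroup that is not virtually cyclic, then two words of length at most $C$ in that set freely generate a free group of rank two.
* **(H3)** (Breuillard and Fujiwara [2].) For any $g,h$, there are $x\in\Gamma$ and a word $f$ of length at most two in $g^{\pm1},h^{\pm1}$ such that $g$ and $h$ both move $x$ by at most $\ell(f)+C$.
* **(H4)** (Mineyev and Yu [17], Mineyev [16].) There are $\beta\in(0,1)$ and a left-invariant metric $\hat d$, bi-Lipschitz to the word metric, such that for adjacent pairs $x,x'$ and $z,z'$,
$$|\hat d(x,z)-\hat d(x,z')-\hat d(x',z)+\hat d(x',z')|\le C\beta^{\operatorname{dist}(x,z)}.$$

We recall an $\ell^q$ embedding of the kind introduced by Yu [22]; see also Nica [18]. Let $\mathcal E$ be the set of ordered pairs of adjacent elements, on which $\Gamma$ acts freely. Define a function on $\mathcal E$ by
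$$(\iota x)(z,z')=\hat d(x,z)-\hat d(x,z').$$
Then $\iota(gx)=g\,\iota x$. For a fixed, sufficiently large $q\ge2$,
$$c\operatorname{dist}(x,y)\le\|\iota x-\iota y\|_q^q\le C\operatorname{dist}(x,y).\tag{5.1}$$
To check this, take a geodesic $(x_i)$ from $x$ to $y$. By (H4),
$$|(\iota x-\iota y)(z,z')|\le C\sum_i\beta^{\operatorname{dist}(x_i,z)}\le C\max_i\beta^{\operatorname{dist}(x_i,z)/2}.$$
Summing $q$th powers gives the upper bound when $q$ is large compared with the growth rate. The values of $\iota x-\iota y$ along the geodesic sum to $\pm2\hat d(x,y)$, so Hölder's inequality gives the lower bound.

In this section $\|\cdot\|$ is the $\ell^q$ norm. The group acts isometrically on the affine space $\mathcal X=\iota1+\ell^q(\mathcal E)$. The function
$$a(\rho)=1+\inf_{x\in\Gamma}\|\rho-\iota x\|$$
on $\mathcal X$ is invariant and $1$-Lipschitz. The next lemma, in the spirit of the Margulis lemma, describes the elements that almost fix a point.

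**Lemma 5.2.** *Assume statement 3 of Theorem 5.1. There is $\varepsilon\in(0,1)$ with the following property. Let $\rho\in\mathcal X$, put $a=a(\rho)$, and let $m\in\Gamma$ satisfy $\|\rho-\iota m\|\le a$. Then the set*
$$\Sigma=\{g:\|g\rho-\rho\|\le\varepsilon a\}$$
*is finite, and there is a homomorphism $\chi:\langle\Sigma\rangle\to\mathbb R$ such that*
$$|\chi(g)|\le Ca^q\quad(g\in\Sigma),\qquad\operatorname{dist}(hm,m)\le|\chi(h)|+Ca^q\quad(h\in\langle\Sigma\rangle).$$

*Proof.* By (5.1), each element of the symmetric set $\Sigma$ moves $m$ by at most $Ca^q$. Hence $\Sigma$ is finite.

Suppose $\|f\rho-\rho\|\le\theta a$ with $0<\theta\le1$, and put $k=\lceil1/\theta\rceil$. Then $\|f^k\iota m-\iota m\|\le4a$. By (5.1), $k\ell(f)\le Ca^q$, and so
$$\ell(f)\le C\theta a^q.\tag{5.2}$$

We show that $H=\langle\Sigma\rangle$ is virtually cyclic if $\varepsilon$ is small. Otherwise, (H2) gives free generators $g,h$ that move $\rho$ by at most $C\varepsilon a$. By (H1) and (5.2), $\varepsilon a^q\ge c$. In particular, $a\ge2$ when $\varepsilon$ is small. By (H3) and (5.2), some $x$ is moved at most $C\varepsilon a^q$ by both $g$ and $h$. The vector $w=\rho-\iota x\in\ell^q(\mathcal E)$ then satisfies
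$$\|w\|\ge a/2,\qquad\|gw-w\|+\|hw-w\|\le C\varepsilon^{1/q}a.$$
But $\langle g,h\rangle$ acts freely on $\mathcal E$. Nonamenability of the free group gives $\|gw-w\|+\|hw-w\|\ge c\|w\|$, with $c$ depending only on $q$. This is a contradiction for small $\varepsilon$.

If $H$ is finite, (H1) shows that each of its elements is a word of bounded length in $\Sigma$. Take $\chi=0$.

If $H$ is infinite, it maps with finite kernel onto $\mathbb Z$ or onto $D_\infty$. In the second case, a lift of a reflection inverts a normal infinite cyclic subgroup, contrary to our assumption. So there is a homomorphism $\chi:H\to\mathbb R$ with $|\chi|=\ell$. This gives the first estimate.

The group $H$ fixes the two ends of a bi-infinite geodesic $\gamma$. Geodesics with the same ends stay uniformly close, so every $h\in H$ acts on $\gamma$ as a translation up to a uniform error. Applying this to the powers of $h$ shows that $h$ moves points of $\gamma$ by at most $\ell(h)+C$. Therefore
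$$\operatorname{dist}(hm,m)\le\ell(h)+2\operatorname{dist}(m,\gamma)+C.$$
Choose $g\in\Sigma$ with $\chi(g)\ne0$. By (H1), there is an integer $k$, depending only on $\Gamma$, for which the projections of $m$ and $g^km$ to $\gamma$ are far apart compared with the hyperbolicity constant. A geodesic from $m$ to $g^km$ then passes within $C$ of $\gamma$. Hence
$$\operatorname{dist}(m,\gamma)\le k\operatorname{dist}(gm,m)+C\le Ca^q,$$
which gives the second estimate. ∎

*Proof of Theorem 5.1.* Suppose first that $hgh^{-1}=g^{-1}$ for some $g$ of infinite order. By (H1), the subgroup $\langle g,h\rangle$ is virtually cyclic and undistorted. It maps onto $D_\infty$, so it does not have property (F). Theorem 4.1 and (1.2) give the lower bound $cn/\log n$ in $\Gamma$.

It remains to prove that statement 3 implies statement 2. By Lemma 3.1, it suffices to show that a sequence tame at a scale $R\ge1$ satisfies
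$$\mathbb E\max_k|S_k|\le CR.\tag{5.3}$$
After inverting all steps, we may write $S_k=d_k\cdots d_1$ and $S_k'=e_k\cdots e_1$.

*Step 1: barycenters.* Let $\rho_k\in\mathcal X$ be the unique minimizer of $\Phi_k(\rho)=2^{q-1}\mathbb E'\|\iota S_k'-\rho\|^q$, and let $V_k$ be the minimum. Both are predictable. Clarkson's inequality, applied at the midpoint of $\rho$ and $\rho_j$, gives
$$\Phi_j(\rho)\ge V_j+\|\rho-\rho_j\|^q.$$
For $j<k$ and $W=e_k\cdots e_{j+1}$, we have $V_k=\mathbb E'\Phi_j(W^{-1}\rho_k)$. Consequently,
$$\mathbb E'\|W\rho_j-\rho_k\|^q\le V_k-V_j.\tag{5.4}$$
Put $\Delta_k=\|d_k\rho_{k-1}-\rho_k\|$ and $a_k=a(\rho_k)$. Choose predictable $m_k\in\Gamma$ with $\|\rho_k-\iota m_k\|\le a_k$ and $m_0=1$. By (3.1) and (5.1), $\Phi_k(\iota1)\le CR$. Also $(a_k-1)^q\le V_k$. It follows that
$$V_k\le CR,\qquad a_k^q\le CR,\qquad|m_k|\le CR,\qquad\mathbb E\sum_k\Delta_k^q\le CR.\tag{5.5}$$
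We must therefore bound $D_k=\operatorname{dist}(S_k,m_k)$.

*Step 2: periods.* Put $t_0=0$. Given $t_i=j$, write $a=a_j$ and $s=\varepsilon a/3$. Let $t_{i+1}$ be the first $k>j$ at which
$$V_k-V_j>s^q/16\qquad\text{or}\qquad\Delta_k>s,$$
with $t_{i+1}=\infty$ if there is none. If the period ends by time $n$, then
$$s^q\le16(V_{t_{i+1}}-V_{t_i})+\Delta_{t_{i+1}}^q.$$
Summing, and using (5.5) for the last period, we obtain
$$\mathbb E\sum_{i:\,t_i\le n}a_{t_i}^q\le CR.\tag{5.6}$$

*Step 3: reduction to real sums.* Work on $\{t_i=j\}$, and take $\Sigma$ and $\chi$ from Lemma 5.2 for $(\rho_j,m_j)$. Let $I$ be the predictable interval of $k>j$ with $V_k-V_j\le s^q/16$. By (5.4), for $k\in I$ we can choose predictable $b_k\in\Gamma$ with $\|b_k\rho_j-\rho_k\|\le s$. Put $b_j=1$ and
$$g_k=b_k^{-1}d_kb_{k-1}.$$
If $k\in I$ and $\Delta_k\le s$, then $\|g_k\rho_j-\rho_j\|\le3s$, so $g_k\in\Sigma$. In this case set $\zeta_k=\chi(g_k)$, and otherwise set $\zeta_k=0$. Thus $|\zeta_k|\le Ca^q$.

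By (5.4), the $\mathbb P'$-probability that $\Delta_k'>s$ for some $k\in I$ is at most $1/16$. For each fixed $k\in I$, (5.4) also shows that
$$g_k'\cdots g_{j+1}'=b_k^{-1}e_k\cdots e_{j+1}$$
lies in $\Sigma$ except with $\mathbb P'$-probability at most $1/16$. Therefore, for all $k>j$,
$$\mathbb P'\big(|\zeta_{j+1}'+\dots+\zeta_k'|>Ca^q\big)\le\tfrac18 .$$
Etemadi's inequality bounds by $3/8$ the $\mathbb P'$-probability that some partial sum exceeds $3Ca^q$ in absolute value. The restarting argument for (3.1) then gives
$$\mathbb E'\max_k|\zeta_{j+1}'+\dots+\zeta_k'|^2\le Ca^{2q}.$$

Now use the decomposition that proves (1.1). The compensator of $\sum\zeta_k$ consists of the $\mathbb P'$-means of the decoupled partial sums. The predictable quadratic variation of its martingale part is the $\mathbb P'$-variance of the decoupled sum. Doob's inequality yields
$$\mathbb E\big(\max_k|\zeta_{j+1}+\dots+\zeta_k|\ \big|\ \mathcal F_j\big)\le Ca^q.\tag{5.7}$$

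*Step 4: adding the periods.* For $j\le k<t_{i+1}$, we have $S_k=b_khS_j$ with $h=g_k\cdots g_{j+1}\in\langle\Sigma\rangle$. Also $a_k\le a+s\le2a$, so (5.1) gives $\operatorname{dist}(b_km_j,m_k)\le Ca^q$. By Lemma 5.2,
$$D_k\le D_j+\operatorname{dist}(hm_j,m_j)+\operatorname{dist}(b_km_j,m_k)\le D_j+|\zeta_{j+1}+\dots+\zeta_k|+Ca^q.$$
At the closing time $k=t_{i+1}$, we have $a_k\le a_{k-1}+\Delta_k$, and so
$$D_k\le D_{k-1}+\operatorname{dist}(d_km_{k-1},m_k)\le D_{k-1}+C(a^q+\Delta_k^q).$$
Summing over the periods and using (5.5)–(5.7), we get $\mathbb E\max_kD_k\le CR$. Since $|m_k|\le CR$, this proves (5.3). ∎

## 6 Concluding Remarks

Up to the value of the constant, the variance inequality (1.1) extends well beyond commutative groups. Among virtually polycyclic and hyperbolic groups, failure always has the same source. A random rotation or reflection allows the original sequence to steer in a fixed direction, while the decoupled sequence moves like a symmetric random walk. When this is excluded, all positive moments decouple.

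We have determined an optimal constant only in Theorem 2.1. We also have no classification for all finitely generated groups. Proposition 2.3 shows that property (F) is necessary whenever every symmetric, finitely supported random walk on the group has zero speed. It would be interesting to know for which further groups of this kind it is sufficient.

## References

[1] G. N. Arzhantseva and I. G. Lysenok, A lower bound on the growth of word hyperbolic groups, *J. London Math. Soc.* 73 (2006).

[2] E. Breuillard and K. Fujiwara, On the joint spectral radius for isometries of non-positively curved spaces and uniform growth, *Ann. Inst. Fourier* 71 (2021).

[3] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.

[4] D. L. Burkholder, Distribution function inequalities for martingales, *Ann. Probab.* 1 (1973).

[5] T. K. Carne, A transmutation formula for Markov chains, *Bull. Sci. Math.* 109 (1985).

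[6] S. Cox and M. Veraar, Vector-valued decoupling and the Burkholder–Davis–Gundy inequality, *Illinois J. Math.* 55 (2011).

[7] V. H. de la Peña, A bound on the moment generating function of a sum of dependent variables with an application to simple random sampling without replacement, *Ann. Inst. H. Poincaré Probab. Statist.* 30 (1994).

[8] V. H. de la Peña, H. Yao, D. Alemayehu and V. K. de la Peña, Sharp decoupling inequalities for the variances and second moments of sums of dependent random variables, arXiv:2512.19063 (2025).

[9] D. J. H. Garling, Random martingale transform inequalities, in *Probability in Banach Spaces 6*, Birkhäuser, 1990.

[10] Y. Guivarc'h, Croissance polynomiale et périodes des fonctions harmoniques, *Bull. Soc. Math. France* 101 (1973).

[11] Y. Guivarc'h, Sur la loi des grands nombres et le rayon spectral d'une marche aléatoire, *Astérisque* 74 (1980).

[12] P. Hitczenko, Comparison of moments for tangent sequences of random variables, *Probab. Theory Related Fields* 78 (1988).

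[13] P. Hitczenko, On a domination of sums of random variables by sums of conditionally independent ones, *Ann. Probab.* 22 (1994).

[14] M. Koubi, Croissance uniforme dans les groupes hyperboliques, *Ann. Inst. Fourier* 48 (1998).

[15] S. Kwapień and W. A. Woyczyński, *Random Series and Stochastic Integrals: Single and Multiple*, Birkhäuser, 1992.

[16] I. Mineyev, Flows and joins of metric spaces, *Geom. Topol.* 9 (2005).

[17] I. Mineyev and G. Yu, The Baum–Connes conjecture for hyperbolic groups, *Invent. Math.* 149 (2002).

[18] B. Nica, Two applications of strong hyperbolicity, *Kyoto J. Math.* 59 (2019).

[19] D. V. Osin, Exponential radicals of solvable Lie groups, *J. Algebra* 248 (2002).

[20] Y. Shalom, Harmonic analysis, cohomology, and the large-scale geometry of amenable groups, *Acta Math.* 192 (2004).

[21] B. Wilking, Rigidity of group actions on solvable Lie groups, *Math. Ann.* 317 (2000).

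[22] G. Yu, Hyperbolic groups admit proper affine isometric actions on $\ell^p$-spaces, *Geom. Funct. Anal.* 15 (2005).
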